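\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Prob}{\operatorname{\mathbf{P}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\ctrue}{\mathsf{c}^\star}
\newcommand{\chat}{\widehat{\mathsf{c}}}
\newcommand{\AR}{\widehat\theta^{\,\rm AR}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf\Large Cluster-and-Conquer Revisited:\\ A Short Proof of the Recovery Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

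\begin{abstract}
We give a short, self-contained proof of the two theorems behind the cluster-and-conquer forecasting method of Pathak, Sen, Rao, Erichson, Jordan and Dhillon. The first says that spectral clustering exactly recovers well-separated Gaussian clusters, even if every point has its own covariance. The second says that the whole method attains the parametric rate in a mixed linear regression model. Our clustering argument examines one pair of points and does not count errors. Both tail bounds that we need, including the one for the norm of a random matrix, come from two elementary Gaussian integrals. The theorems follow under a weaker separation condition and with a smaller failure probability.
\end{abstract}

\section{Introduction}

Large collections of time series often split into small groups whose members help to predict one another. Pathak et al.~\cite{pathak} exploit this by fitting each series alone, clustering the fitted coefficients, and refitting jointly within each cluster. Their main guarantee \cite[Theorem~2]{pathak} bounds the error of the final coefficients. Most of the work lies in an exact recovery theorem for spectral clustering \cite[Theorem~1]{pathak}.

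The known proof has two main parts. (1) \textbf{Error counting} passes to an auxiliary algorithm, bounds the error of its fitted centers, counts the badly fitted points, and matches labels on the remaining ones. Exact recovery follows because the count is below one. (2) \textbf{Random matrix theory} supplies a bound on the operator norm of the noise. That bound rests on Gaussian comparison and concentration of measure.

Both parts give more than exact recovery requires, which suggests a question: \emph{can the two theorems be proved directly, from first principles?}

The \textit{main contribution} of this paper is such a proof. It has three ingredients:
\begin{itemize}
\item[(i)] One merged pair is already too expensive. Giving the same label to two points from different clusters costs more, in the $k$-means objective, than the entire true clustering. This replaces the error counting.
\item[(ii)] The norm of the noise matrix $G$ is bounded by estimating $\E\exp(\frac23\|G^\T z\|_2)$ in two ways, for an independent Gaussian vector $z$. No net, comparison theorem or concentration theorem is used.
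\item[(iii)] The scalar estimates are the diagonal blocks of the joint estimate on the true cluster. One identity therefore describes both regression steps.
\end{itemize}
The complete proofs are in Appendices~\ref{app:mixture} and~\ref{app:other}. They use no result from the papers we cite.

\medskip
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $e_i$ for the standard basis vectors. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$, $\op{\cdot}$ and $\fro{\cdot}$. The $i$th column of a matrix $Y$ is $Y_i$. A minimum over the empty set is $+\infty$.

\section{Related Work}

\paragraph{Spectral clustering.}
The analysis of $k$-means after a singular value projection goes back at least to Kannan and Vempala~\cite{kv} and Kumar and Kannan~\cite{kk}. The proof in~\cite{pathak} adapts the error count of L\"offler, Zhang and Zhou \cite[Lemmas~4.1 and~4.2]{lzz}. The closest later result is its deterministic extension by Zhang and Zhou \cite[Proposition~3.1]{zz}; see \cite[Lemma~G.1]{dong} for a recent version. Combined with a norm bound, this is the shortest earlier route to the clustering theorem that we know. It also gives partial recovery, which our argument does not. Longer perturbation arguments give much sharper rates under further assumptions~\cite{lzz,zz,afw}.

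We keep two standard ideas from this literature: comparison with the cost of the true labels, and the Eckart--Young bound on the discarded singular values. Arguing through pairwise distances after projection is also familiar, for example from Vu~\cite{vu}, and it is folklore that a cheap $k$-means solution cannot merge distant points. Our point is that these facts, applied directly to the projected data, already prove the theorem.

\paragraph{Norms of random matrices.}
The Gaussian matrix bound used in~\cite{pathak} can be found in Davidson and Szarek~\cite{ds}. Bounds of the same order follow from nets~\cite{vershynin} or from the variational formula for entropy~\cite{zhiv}. Thus the statement of our Lemma~\ref{lem:norm} is standard up to constants, and what we add is its short derivation. The device of an auxiliary Gaussian vector is borrowed from Hsu, Kakade and Zhang~\cite{hkz}, who use it for vector norms. The closest matrix argument is that of Liu, Power and Chen~\cite{lpc}. They average a moment generating function over two spheres and retain the top singular direction, using an inequality for ratios of Bessel functions. With Gaussian averaging, the inequality $2ab\le a^2+b^2$ is enough.

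\section{The Cluster-and-Conquer Framework}

For each series $i\in[n]$ and time $t\in[T]$, the data consist of a covariate $x_i^{(t)}\in\R^d$ and a response $y_i^{(t)}\in\R$. Given the number $k\le n$ of clusters, the procedure analyzed in~\cite{pathak} is as follows.
\begin{itemize}
\item \textbf{Local step:} For each $i$, compute
\begin{equation}\label{eq:ar}
\AR_i\in\argmin_{b\in\R^d}\ \sum_{t=1}^T\big(y_i^{(t)}-b^\T x_i^{(t)}\big)^2 .
\end{equation}
\item \textbf{Clustering step:} Run Algorithm~\ref{alg:spec} on the matrix with columns $\AR_i$. Let $\widehat S_a=\{i:\chat(i)=a\}$ for $a\in[k]$.
\item \textbf{Global step:} Return the vector autoregression (VAR) estimates $\widehat\Gamma(\widehat S_a)$, where
\begin{equation}\label{eq:var}
\widehat\Gamma(S)\in\argmin_{(b_{ij})_{i,j\in S}\in\R^{|S|^2d}}\ \sum_{i\in S}\sum_{t=1}^T\Big(y_i^{(t)}-\sum_{j\in S}b_{ij}^\T x_j^{(t)}\Big)^2 .
\end{equation}
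\end{itemize}

\begin{alg}[Spectral clustering]\label{alg:spec}
The input is $X\in\R^{d\times n}$ and $k\le n$. Put $r=\min\{k,d\}$.
\begin{enumerate}
\item Let $U\in\R^{d\times r}$ hold the top $r$ left singular vectors of $X$, and set $Y=U^\T X$.
\item Minimize the cost $\sum_{i=1}^n\|Y_i-\eta_{\mathsf c(i)}\|_2^2$ over centers $\eta_1,\dots,\eta_k\in\R^r$ and labellings $\mathsf c\colon[n]\to[k]$. Output an optimal labelling $\chat$.
\end{enumerate}
Ties in either step may be broken arbitrarily.
\end{alg}

\section{Theoretical Results}

\textbf{MLR model:} In the mixed linear regression model of~\cite{pathak}, the covariates are fixed. An unknown labelling $\ctrue\colon[n]\to[k]$ defines clusters $S_a=\{i:\ctrue(i)=a\}$. For $i\in S_a$,
\begin{equation}\label{eq:model}
y_i^{(t)}=\theta_i^\T x_i^{(t)}+\sum_{j\in S_a\setminus\{i\}}\gamma_{ij}^\T x_j^{(t)}+\varepsilon_i^{(t)},
\end{equation}
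where $\theta_i\sim\N(\overline\theta_a,\nu^2I_d)$, $\gamma_{ij}\sim\N(0,\tau^2I_d)$ and $\varepsilon_i^{(t)}\sim\N(0,\sigma^2)$ are all independent. We put $\gamma_{ii}=\theta_i$. The parameter to be estimated in cluster $a$ is then $\Gamma_a^\star=(\gamma_{ij})_{i,j\in S_a}$.

\subsection{Overview of Guarantees}

These are the assumptions of~\cite{pathak}.

\begin{as}\label{as:ratio}
For some $\rho\in(0,1)$, we have $k\ge\rho n$.
\end{as}
\begin{as}\label{as:balanced}
Every cluster has $m=n/k$ members.
\end{as}
\begin{as}\label{as:iso}
The stacked covariates of each cluster are isotropic. That is, whenever $\ctrue(i)=\ctrue(j)$,
\[
\frac1T\sum_{t=1}^T x_i^{(t)}(x_j^{(t)})^\T=\mathbf 1\{i=j\}\,I_d .
\]
\end{as}

Lemma~\ref{lem:ls} shows that the local estimates form a spherical Gaussian mixture. Theorem~\ref{thm:mixture} shows that such data are clustered exactly, and Theorem~\ref{thm:mlr} adds a bound on the error of the global step. Assumption~\ref{as:ratio} serves only to derive our separation condition from the original one.

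\subsection{Scalar Autoregression}

For $i$ and $j$ in the same cluster, possibly equal, define $\xi_{ij}=\frac1T\sum_{t=1}^T\varepsilon_i^{(t)}x_j^{(t)}$.

\begin{lem}\label{lem:ls}
Under Assumption~\ref{as:iso}, the $\xi_{ij}$ are independent $\N(0,\frac{\sigma^2}{T}I_d)$ vectors, and
\[
\AR_i=\theta_i+\xi_{ii},\qquad \widehat\Gamma(S_a)=\Gamma_a^\star+(\xi_{ij})_{i,j\in S_a}.
\]
In particular, the $\AR_i$ are independent with laws $\N\big(\overline\theta_{\ctrue(i)},(\nu^2+\frac{\sigma^2}{T})I_d\big)$.
\end{lem}

The proof is in Appendix~\ref{app:other}. The covariance in \cite[Lemma~1]{pathak} carries a further term in $\tau^2$. Under Assumption~\ref{as:iso} no such term arises, because the contributions of the other series cancel exactly.

\subsection{Exact Recovery for Near Mixtures of Gaussians}

\paragraph{Setting.}
Let $\ctrue\colon[n]\to[k]$ define $k$ nonempty clusters of arbitrary sizes, with centers $\theta_1^\star,\dots,\theta_k^\star\in\R^d$. Let $X\in\R^{d\times n}$ have independent columns $X_i\sim\N(\theta^\star_{\ctrue(i)},\Sigma_i)$, where $\Sigma_i\preceq\lambda I_d$ for some $\lambda>0$. Put $\Delta=\min_{a\ne b}\|\theta_a^\star-\theta_b^\star\|_2$.

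\paragraph{Separation.}
The hypothesis in~\cite{pathak} is Assumption~\ref{as:ratio} together with
\begin{equation}\label{eq:oldsep}
\Delta\ge32\sqrt\lambda\,k\sqrt{\frac{1+d/n}{\beta}}\,\max\Big\{1,\frac\beta\rho\Big\}.
\end{equation}
The parameter $\beta$ is not defined there. In~\cite{lzz} it is the smallest cluster size divided by $n/k$. We may allow any $\beta>0$: since $\max\{1,s\}^2\ge s$, the hypothesis gives
\begin{equation}\label{eq:compare}
\Delta^2\ge32^2\lambda k(n+d)\cdot\frac{k}{\rho n}\ge32^2\lambda k(n+d).
\end{equation}

\begin{theo}\label{thm:mixture}
Suppose that $\Delta\ge9\sqrt{\lambda k(n+d)}$. Then, with probability at least $1-e^{-(n+d)/3}$, Algorithm~\ref{alg:spec} returns $\chat=\phi\circ\ctrue$ for a permutation $\phi$ of $[k]$.
\end{theo}

The proof is in Appendix~\ref{app:mixture}. By~\eqref{eq:compare}, this contains \cite[Theorem~1]{pathak}, where the failure probability is $e^{-0.08n}$. Combining it with Lemma~\ref{lem:ls} gives the following.

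\begin{cor}\label{cor:exact}
In the MLR model with nonempty clusters, let Assumption~\ref{as:iso} hold. Suppose that, for some positive $\lambda\ge\nu^2+\sigma^2/T$,
\begin{equation}\label{eq:sep}
\min_{a\ne b}\|\overline\theta_a-\overline\theta_b\|_2\ge9\sqrt{\lambda k(n+d)} .
\end{equation}
Then, with probability at least $1-e^{-(n+d)/3}$, there is a permutation $\phi$ such that $\widehat S_{\phi(a)}=S_a$ for all $a\in[k]$.
\end{cor}

\subsection{Vector Autoregression per Cluster}

\begin{theo}[Recovery in mixed linear regression]\label{thm:mlr}
Let Assumptions~\ref{as:balanced} and~\ref{as:iso} and the separation condition of Corollary~\ref{cor:exact} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta-e^{-(n+d)/3}$, there is a permutation $\phi$ such that $\widehat S_{\phi(a)}=S_a$ for all $a$, and
\[
\max_{a\in[k]}\big\|\widehat\Gamma(\widehat S_{\phi(a)})-\Gamma_a^\star\big\|_2\le\sqrt2\sqrt{\frac{\sigma^2m^2d}{T}}+\sqrt{3\frac{\sigma^2}{T}\log\frac k\delta}.
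\]
\end{theo}

The proof is in Appendix~\ref{app:other}. Theorem~2 of~\cite{pathak} asserts the same bound with probability $1-\delta-e^{-0.08n}$, leaving the relabelling $\phi$ implicit. It requires all three assumptions, and also~\eqref{eq:oldsep} for the centers $\overline\theta_a$ with $\lambda=\nu^2+(\sigma^2+\tau^2/\rho)/T$. This $\lambda$ is admissible in Corollary~\ref{cor:exact}, and~\eqref{eq:compare} gives~\eqref{eq:sep}. The original theorem therefore follows in full.

\section{Conclusions}

The guarantees for cluster-and-conquer reduce to an inequality for one pair of points, an exponential moment of the noise, and the normal equations. The direct proof also shows that cluster sizes play no role in the clustering theorem, and that the cross-series variance $\tau^2$ plays no role in the regression theorem. We have not tried to optimize the separation. As in~\cite{pathak}, the results concern the idealized regression model and an exact minimizer of the $k$-means cost.

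\appendix

\section{Proof of exact recovery for near mixtures}\label{app:mixture}

\paragraph{Notation:}
Write $X=\Theta+G$, where $\Theta$ has columns $\theta^\star_{\ctrue(i)}$. We use two Gaussian integrals. For $g\sim\N(0,s^2)$ and $z\sim\N(0,I_D)$,
\begin{equation}\label{eq:mgf}
\E e^{2g/3}=e^{2s^2/9}\qquad\text{and}\qquad\E e^{\|z\|_2^2/3}=3^{D/2}\le e^{5D/9}.
\end{equation}
The last inequality holds because $\log3<10/9$.

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
By Lemma~\ref{lem:norm} below, $\op G\le2\sqrt{\lambda(n+d)}$ with the stated probability. On this event, Lemma~\ref{lem:pair} shows that two points with the same estimated label have true centers within distance $\sqrt{72\lambda k(n+d)}<\Delta$. They thus belong to the same cluster. So the $k$ clusters receive disjoint nonempty sets of labels. As there are only $k$ labels, each cluster receives exactly one.
\end{proof}

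\subsection{Auxiliary results for Theorem~\ref{thm:mixture}}

\begin{lem}\label{lem:pair}
For every realization of $G$, if $\chat(i)=\chat(j)$ then $\|\Theta_i-\Theta_j\|_2\le3\sqrt{2k}\,\op G$.
\end{lem}

\begin{proof}
The true labels, with centers $U^\T\theta_a^\star$, have cost $\fro{U^\T G}^2$. This is at most $k\op G^2$, since $U^\T G$ has $r\le k$ rows, each of norm at most $\op G$. Suppose that $i\ne j$ share the center $\eta$ in the optimal solution, and let $v=(e_i-e_j)/\sqrt2$. Keeping just these two terms of the optimal cost gives
\[
\|Yv\|_2^2=\tfrac12\|Y_i-Y_j\|_2^2\le\|Y_i-\eta\|_2^2+\|Y_j-\eta\|_2^2\le k\op G^2 .
\]
Next, $\op{X-UY}\le\op G$, which is the Eckart--Young bound. Indeed, if $X\ne UY$, the left side is the $(r+1)$st singular value of $X$. Since $\Theta$ has rank at most $r$, it annihilates a unit vector $u$ in the span of the top $r+1$ right singular vectors of $X$. That singular value is then at most $\|Xu\|_2=\|Gu\|_2$.

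Applying $\Theta=UY+(X-UY)-G$ to the unit vector $v$, we conclude that
\[
\tfrac1{\sqrt2}\|\Theta_i-\Theta_j\|_2=\|\Theta v\|_2\le(\sqrt k+2)\op G\le3\sqrt k\,\op G.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:norm}
Let $G\in\R^{d\times n}$ have independent columns $G_i\sim\N(0,\Sigma_i)$, with $\Sigma_i\preceq\lambda I_d$ and $\lambda>0$. Then $\Prob\{\op G^2>4\lambda(n+d)\}\le e^{-(n+d)/3}$.
\end{lem}

\begin{proof}
By scaling, take $\lambda=1$. Let $z\sim\N(0,I_d)$ and $w\sim\N(0,I_n)$ be independent of each other and of $G$.

Given $G$, choose a unit vector $v$ with $\|Gv\|_2=\op G$. Then $\|G^\T z\|_2\ge z^\T Gv$, and $z^\T Gv$ has conditional law $\N(0,\op G^2)$.

Given $z$, the entries of $G^\T z$ are independent centered Gaussians with variances $z^\T\Sigma_iz\le\|z\|_2^2$. So $\|G^\T z\|_2$ has the law of $(\sum_i(z^\T\Sigma_iz)w_i^2)^{1/2}$, which is at most $\|z\|_2\|w\|_2\le\frac12(\|z\|_2^2+\|w\|_2^2)$.

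These two observations and~\eqref{eq:mgf} give
\[
\E e^{2\op G^2/9}\ \le\ \E e^{2\|G^\T z\|_2/3}\ \le\ \E e^{(\|z\|_2^2+\|w\|_2^2)/3}\ \le\ e^{5(n+d)/9}.
\]
By Markov's inequality, the probability in question is at most $e^{(5-8)(n+d)/9}$.
\end{proof}

\begin{rem}
The proof of \cite[Lemma~3]{pathak} writes $G_i=\Sigma_i^{1/2}W_i$, with $W$ a standard Gaussian matrix, and asserts that $\op G\le\sqrt\lambda\op W$ almost surely. This can fail when the covariances differ. Take $\lambda=1$, $\Sigma_1=I_2$, $\Sigma_2=\operatorname{diag}(1,0)$, and $W$ near $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $\op G$ is near $(1+\sqrt5)/2$, while $\op W$ is near $\sqrt2$. The argument above needs no reduction to equal covariances.
\end{rem}

\section{Remaining proofs}\label{app:other}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
By Assumption~\ref{as:iso}, the Gram matrix is $T$ times the identity, both in~\eqref{eq:ar} and in~\eqref{eq:var} with $S=S_a$. In either problem, the fitted coefficient of $x_j$ for the response $y_i$ is therefore
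\[
\frac1T\sum_{t=1}^Ty_i^{(t)}x_j^{(t)}=\sum_{l\in S_a}\Big(\frac1T\sum_{t=1}^Tx_j^{(t)}(x_l^{(t)})^\T\Big)\gamma_{il}+\xi_{ij}=\gamma_{ij}+\xi_{ij},
\]
where $i,j\in S_a$, and $j=i$ in the case of~\eqref{eq:ar}. The $\xi_{ij}$ are linear in the noise, so they are jointly Gaussian, centered, and independent of the $\theta_i$. Independence of the noise and Assumption~\ref{as:iso} give $\E\xi_{ij}\xi_{i'j'}^\T=\mathbf 1\{i=i',\,j=j'\}\frac{\sigma^2}{T}I_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlr}]
Let $D=m^2d$ and $z\sim\N(0,I_D)$. By Lemma~\ref{lem:ls}, each error $\widehat\Gamma(S_a)-\Gamma_a^\star$ has the law of $\sigma z/\sqrt T$. By~\eqref{eq:mgf} and Markov's inequality,
\[
\Prob\Big\{\|z\|_2^2>2D+3\log\frac k\delta\Big\}\le e^{5D/9-2D/3}\,\frac\delta k\le\frac\delta k .
\]
Take a union bound over the $k$ true clusters and the failure event of Corollary~\ref{cor:exact}. With the stated probability, every $a$ satisfies
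\[
\widehat S_{\phi(a)}=S_a\qquad\text{and}\qquad\|\widehat\Gamma(S_a)-\Gamma_a^\star\|_2^2\le\frac{\sigma^2}{T}\Big(2m^2d+3\log\frac k\delta\Big).
\]
The claim follows from $\sqrt{p+q}\le\sqrt p+\sqrt q$.
\end{proof}

\end{document}
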